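# Exploration Without Replay In Environments With Polynomial Mixing Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow mixing has been proposed as a root cause of catastrophic forgetting in continual reinforcement learning (RL), and stored experience is the usual remedy. We ask whether that storage is necessary. For linear MDPs with $d$ features, all polynomial guarantees we know of either assume exploratory data or use memory at least quadratic in $d$. We show that $\tilde O(d)$ bits suffice, which is optimal up to logarithms. Our agent stores no transitions, covariance matrix or library of policies. It takes $\tilde O(d|\mathcal A|)$ time per step, needs no coverage assumption, and has regret $\tilde O(\sqrt K)$ over $K$ episodes, with a polynomial prefactor independent of the number of states. Passive task switching multiplies this bound by only the square root of the mixing time. On a single trajectory without resets, the agent learns in polynomial time whenever the optimal policy and one known policy have polynomial mixing times. The key is that any history of behavior can be distilled into one $d$-parameter policy whose fresh experience substitutes for a replay buffer.

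## 1 Introduction

An agent that lives for a long time cannot keep everything it has seen. Riemer et al. [1] argue that this becomes a serious problem at scale. Mixing times grow polynomially with the size of the environment, recent data misrepresent the steady state, and incremental learners forget. They suggest that replay helps by approximating the steady state, and they call for methods that reason about it directly.

This leaves a basic question open. *Can an agent whose memory is about the size of its value function explore and learn efficiently, or must it store its past?* In the tabular case, optimistic Q-learning shows that no extra storage is needed [2]. With shared features, an update in one region changes predictions elsewhere, and the record of what has been explored becomes a $d\times d$ matrix. The standard algorithms for linear MDPs keep this matrix and every transition [3, 4]. The closest earlier result, by Zanette and Wainwright [5], discards the transitions but keeps a library of policies with their matrices.

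We answer the question for linear MDPs through the following contributions:

1. **Consolidated Policies:** Propositions 1–3 show that one policy with $d$ parameters can reproduce the state distribution and reward of an arbitrary history, while also covering its actions. Errors from repeated consolidation add rather than multiply.
2. **Exploration Without Replay:** Theorem 1, our main result, gives $\sqrt K$ regret with near-linear memory and near-linear time per step. Proposition 5 shows that less memory is not enough.
3. **Forgetting Under Slow Mixing:** Corollaries 1 and 2 show that polynomial mixing times cost such an agent only a polynomial factor.

The algorithms are specified in Appendix B, and all proofs are in Appendix C.

## 2 Formalizing Our Streaming RL Setting

### 2.1 Linear Environments

The environment has a finite state set $\mathcal S$ of any size, $A=|\mathcal A|$ actions, transitions $P$, and rewards $R(s,a)\in[0,1]$. At state $s$ the agent can read features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. It observes the reward of the action it takes. Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

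**Assumption 1 (Linear MDP [3]).** *For some $B\ge\sqrt d$, the reward $R$ and every function $Pf$ with $\|f\|_\infty\le1$ have the form $\phi^\top w$ with $\|w\|\le B$.*

We begin with episodes. Each starts from an unknown distribution $\mu_0$. Rows of $P$ may sum to less than one, and the missing mass ends the episode. From every state, under every policy, the expected number of remaining actions is at most $H\ge1$. This includes discounted problems with restarts. It also includes the $H$-layer model of [3], by stacking the features of the layers.

For a possibly history-dependent policy $\pi$, let $\nu^\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode. For any measure $\nu$, write $\nu(s)=\sum_a\nu(s,a)$ and $\nu[f]=\sum_{s,a}\nu(s,a)f(s,a)$. Every function $f$ of the state satisfies the flow equation
$$\nu^\pi[f]=\mu_0[f]+\nu^\pi[Pf].\tag{1}$$
Let $v(\pi)=\nu^\pi[R]$ and $v^*=\max_\pi v(\pi)$. The regret over $K$ episodes is the sum of $v^*-v(\pi)$ over the policies used.

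The agent knows $d,A,B,H,K$ and a failure probability $\delta$. The notation $\tilde O$ hides powers of $\iota=\log(2dABHK/\delta)$.

**Definition 1.** *A **streaming agent** uses $\tilde O(d)$ bits of memory and $\tilde O(dA)$ arithmetic operations per step.*

### 2.2 The Role Of Tasks And Mixing

As in [1], tasks are regions of one large environment. Under passive task switching, the sequence of start states is drawn in advance, independently of the agent. We say that this sequence has **mixing time $\tau$** if the following holds for all $k\ge0$, $j\ge1$ and $i\ge j\tau$: given the first $k$ starts, the law of start $k+i$ is within $2^{-j}$ of $\mu_0$ in total variation. Drawing a fresh task every $\tau$ episodes is an example. Task labels need not be observed.

In a continuing environment, $P$ is stochastic and there are no episodes. There we use the average reward $\rho(\pi)$ and the usual mixing time $t^\pi_{\rm mix}$. After $j\,t^\pi_{\rm mix}$ steps, the state is within $2^{-j}$ of the steady state of $\pi$ [6].

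### 2.3 Probes

Fix $\zeta=e^{-c\iota}$ for a large absolute constant $c$, and let $L=\lceil2H\rceil\lceil\log_2(H/\zeta)\rceil=\tilde O(H)$. Repeated use of Markov's inequality shows that an episode has at most $\zeta$ expected steps after step $L$.

A **probe** of an episode is its transition at a uniformly random time in $\{1,\dots,L\}$. If the episode has already ended, the probe is null and has feature vector zero. Each probe is used for one update and then discarded.

Below, "with high probability" means with failure probability at most $\delta/(10K)$, conditionally on the past.

## 3 Consolidated Policies

A mixture of many policies generally has no short description. Its state distribution, however, is determined by its mean feature vector. For a signed measure $\nu$, define
$$\|\nu\|_*=\max\Big\{\sum_s|\nu(s)|,\ \|\nu[\phi]\|,\ |\nu[R]|\Big\}.$$
For a stationary policy $\pi$, let $\bar\phi_\pi(s)=\sum_a\pi(a|s)\phi(s,a)$.

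**Proposition 1.** *Let $\nu$ be the occupancy of any policy. If a stationary policy $\pi$ satisfies $\|\nu[\bar\phi_\pi-\phi]\|\le\eta$, then $\|\nu^\pi-\nu\|_*\le2BH\eta$.*

Thus a student only has to satisfy $d$ equations on its teacher's states. It may otherwise imitate the teacher poorly. To replace a replay buffer, the student must also cover the teacher's actions, so we use a heavy-tailed policy class.

**Definition 2.** *For $\theta\in\mathbb R^d$, the **consolidated policy** $\pi_\theta(\cdot|s)$ is the distribution $p$ that maximizes*
$$\sum_ap_a\,\phi(s,a)^\top\theta+\sum_a\log p_a .$$
*For this class we set $\kappa=A$.*

This is inverse gap weighting [7]. Appendix C.1 gives a variant with $\kappa=d+1$ that needs more computation within each step. We abbreviate $\bar\phi_\theta=\bar\phi_{\pi_\theta}$ and $\nu_\theta=\nu^{\pi_\theta}$.

**Proposition 2.** *Let $1\le N\le K+1$. The streaming procedure* Consolidate *runs a teacher with occupancy $\nu$ for $O(N\iota)$ episodes. With high probability it returns $\theta$ satisfying*
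$$\|\theta\|=\tilde O(\sqrt{\kappa N}),\qquad \|\nu_\theta-\nu\|_*=\tilde O\big(BH^2\sqrt{\kappa/N}\big).$$

We apply this repeatedly. Start with $\theta=0$, $N=1$ and $h=\nu_\theta$. To **absorb** $n$ episodes of a policy $\pi$:

- Form the teacher that follows $\pi_\theta$ for a whole episode with probability $N/(N+n)$, and follows $\pi$ otherwise.
- Set $N\leftarrow N+n$ and $h\leftarrow h+n\nu^\pi$.
- Set $\theta\leftarrow\text{Consolidate}(\text{teacher},N)$.

The measure $h$ is an ideal replay buffer. Let $\Sigma$ be the second moment matrix of the features of a probe of $\pi_\theta$, and set
$$\Lambda=I+N\Sigma,\qquad\|g\|_\Lambda^2=g^\top\Lambda g,\qquad J=\lfloor d\log_3(1+K^2H^2)\rfloor.$$
The objects $h$, $\Sigma$ and $\Lambda$ appear only in the analysis.

**Proposition 3.** *There is a number $W=\tilde O(dBH^2\sqrt{\kappa K})$, depending only on the known parameters, with the following property. Suppose that at most $J$ policies have been absorbed, $N\le K+1$, and each call met the bounds of Proposition 2. Then:*

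1. *$|Nv(\pi_\theta)-h[R]|\le W$, and the same holds for the latest teacher in place of $\pi_\theta$.*
2. *$h[|\phi^\top g|]\le W\|g\|_\Lambda$ for every $g\in\mathbb R^d$.*

By the first statement, running $\pi_\theta$ for $N$ episodes costs about as much regret as the history did. By the second, a predictor that is accurate on those fresh episodes is accurate on the whole history.

## 4 Exploration Without Replay

We next need to plan optimistically without storing $\Lambda$. Let $m=\Theta(\iota)$ be odd with $e^{-m/8}\le\zeta^2$, and let
$$\alpha=3000\,LmBH\sqrt d=\tilde O(\sqrt d\,BH^2).$$

**Proposition 4.** *The streaming procedure* Plan *runs $\pi_\theta$ for $(L+1)mN$ episodes. It returns a function $Q:\mathcal S\times\mathcal A\to[0,H]$ described by $2m$ vectors. Let $V=\max_aQ$ and let $\pi$ be greedy for $Q$. With high probability, there is a vector $g$ with $\|g\|_\Lambda\le1$ such that*
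$$v^*-\tfrac1K\ \le\ \mu_0[V]\ \le\ v(\pi)+\alpha\,\nu^\pi[|\phi^\top g|]+\tfrac1K .$$

The agent works in rounds. It plans, follows the greedy policy until the total return falls $\Gamma=4\alpha W$ short of what $V$ promised, and then absorbs that policy. Propositions 3 and 4 imply that each such shortfall exposes a direction the history had not covered. This can happen only $\tilde O(d)$ times.

**Theorem 1 (Exploration With Near-Linear Memory).** *Under Assumption 1, there is a streaming agent whose regret over $K$ episodes is, with probability at least $1-\delta$,*
$$\tilde O\big(d^{7/2}B^2H^5\sqrt{\kappa K}\big),\qquad\kappa=A.$$
*If only the memory carried between steps is restricted to $\tilde O(d)$ bits, the bound also holds with $\kappa=d+1$.*

The regret counts every episode, including those spent planning and consolidating. The $\sqrt K$ rate is already optimal for two-armed bandits. The memory is optimal up to logarithms as well.

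**Proposition 5.** *Let $d$ be even. Any agent that carries at most $d/16$ bits between episodes has expected regret at least $K/4$ in some linear MDP with $A=2$, $H=1$ and $B=\sqrt d$.*

## 5 Forgetting Under Slow Mixing

Riemer et al. [1] observe that unbiased updates become available only about once per mixing time. The next two results show that updating this rarely is enough, even with no replay. In both, the agent knows the bound $\tau$.

**Passive Task Switching:** Here regret is measured against the optimal value at each start state that actually occurs.

**Corollary 1.** *If the start states have mixing time $\tau$, a streaming agent achieves expected regret*
$$\tilde O\big(d^{7/2}B^2H^5\sqrt{A\tau K}\big).$$

**Continuing Environments:** Now the agent has a single trajectory. We require only two policies to mix quickly. All others may mix arbitrarily slowly.

**Corollary 2.** *Let a continuing environment satisfy Assumption 1. Suppose that an optimal policy $\pi^*$ and one policy the agent can already run, such as the uniformly random policy, both have mixing time at most $\tau$. Let $\epsilon\in(0,1)$. A streaming agent has expected average reward at least $\rho(\pi^*)-\epsilon$ over any given lifetime $T\ge T_0$, where, up to logarithmic factors,*
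$$T_0=d^7B^4A\,\tau^9\epsilon^{-11}.$$

The known policy need not explore. Its steady state may give exponentially small probability to every rewarding state.

## 6 Implications For Continual RL

**The Environment As A Replay Buffer:** In a linear environment that can be revisited, remembering how to regenerate experience is much cheaper than remembering the experience. Distillation, as used in Progress & Compress [9], provably does this job when the student matches feature means and keeps heavy tails.

**Looking Forward:** Our polynomial factors are much larger than the minimax factors attainable with replay [4], and the proofs rely on linearity. Agents with replay also need neither mixing start states [3] nor a known mixing policy [10]. We do not know whether streaming agents can dispense with these two assumptions, or whether the factor $\sqrt\tau$ in Corollary 1 is necessary.

## A Connections To Literature On Continual And Streaming RL

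**Memory In Provable Exploration:** Regenerating data by rerunning old policies comes from policy covers [11] and policy replay [5]. Subsampling gives another way to bound storage [12]. All of these use memory at least quadratic in $d$. Policy gradient methods with stochastic gradient critics use linear memory, but their guarantees assume a distribution that covers the optimal policy [13]. Sharp regret bounds for continuing tabular problems [14] scale with the number of states.

**Memory Lower Bounds:** Subquadratic memory provably slows down parity learning [15] and high-accuracy regression [16]. One-pass continual learning can require memory that grows with the number of tasks [17]. Theorem 1 shows that exploration in linear MDPs creates no superpolynomial barrier of this kind.

**Borrowed Techniques:**

- Feature matching is due to [18]. Moulin et al. [19] show that log-linear policies can match the return of an arbitrary expert, which is the closest precedent for Proposition 1.
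- The two policy classes come from contextual bandits [7, 8], following Abe and Long.
- Bonuses obtained by fitting noise appear in [20, 21].
- Lemma 2(a) is the averaged least-mean-squares bound of [22].
- Consolidate uses recursive regularization [23].

Our contribution is the replacement of the entire history by one policy in Proposition 3, and its use for exploration.

## B Proposed Algorithms

**Fit.** Start from $w_0$. Draw $N$ fresh probes of $\pi_\theta$, with features $x_t$ and labels $y_t$, and update
$$w_{t+1}=w_t+(y_t-x_t^\top w_t)x_t .$$
Return $\bar w=\frac1N\sum_{t=0}^{N-1}w_t$.

**Plan$(\theta,N)$.**

1. Run Fit $m$ times, with independent $w_0\sim\mathcal N(0,I)$ and independent labels $\mathcal N(0,1)$. Call the outputs $g_1,\dots,g_m$. Define
$$b(s,a)=200BH\cdot\operatorname{median}_i|\phi(s,a)^\top g_i|.$$
2. Set $Q_0=V_0=0$. For $k=1,\dots,L$, run Fit $m$ times with $w_0=0$ and labels $R(s,a)+V_{k-1}(s')$. The second term is zero when the episode ends, and null probes have label zero. Let $f_k(s,a)$ be the median of the $m$ predictions. Define
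$$Q_k=\operatorname{clip}_{[0,H]}(f_k+2kb),\qquad V_k=\max_aQ_k,$$
and discard the vectors of $f_{k-1}$.
3. Return $Q_L$.

The bonus grows with $k$ in order to make the iterates increase despite fresh regression errors. This lets us keep only the last iterate, so memory does not grow linearly with $H$.

**Consolidate$(\text{teacher},N)$.** Set $c_0=0$. For $k=0,\dots,\lceil\log_2N\rceil$:

1. Set $\lambda_k=2^k/N$ and $z=c_k$.
2. For $t=1,\dots,N$, probe the teacher. Let $\gamma_t=\bar\phi_z(s)-\phi(s,a)$, or zero for a null probe. Set $z=c_k-\frac1{\lambda_kt}\sum_{i\le t}\gamma_i$.
3. Let $\hat z_k=z$ and $c_{k+1}=(c_k+\hat z_k)/2$.

Return the last $\hat z_k$.

**Main Loop.** Start with $\theta=0$ and $N=1$. Repeat until $K$ episodes have been played:

1. Compute $Q=\text{Plan}(\theta,N)$, with value function $V$ and greedy policy $\pi$.
2. Run $\pi$. For each episode, let $Y$ be $V$ at its start state minus its reward in the first $L$ steps. Stop when the sum of the $Y$'s reaches $\Gamma=4\alpha W$. Let $n$ be the number of episodes used.
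3. Absorb $n$ episodes of $\pi$.

At any moment the agent holds $O(m)$ vectors and $O(1)$ counters.

## C Detailed Proofs For Key Results

### C.1 Properties Of Consolidated Policies

**Lemma 1.** *For each $s$, the map $\theta\mapsto\bar\phi_\theta(s)$ is $2$-Lipschitz and is the gradient of a convex function $\Psi_s$. Moreover,*
$$C_\theta(s,a):=\kappa+\theta^\top\big(\bar\phi_\theta(s)-\phi(s,a)\big)$$
*is nonnegative, and for every $g$,*
$$(\phi(s,a)^\top g)^2\le C_\theta(s,a)\sum_{a'}\pi_\theta(a'|s)(\phi(s,a')^\top g)^2.\tag{2}$$

**Proof.** Let $\Psi_s(\theta)$ be the maximum in Definition 2. It is convex, with gradient $\bar\phi_\theta(s)$. The function $-\sum_a\log p_a$ is $1$-strongly convex in $\ell_1$ on the simplex, so this gradient is $1$-Lipschitz.

Optimality gives $1/p_a=u-\phi(s,a)^\top\theta$ for a multiplier $u$. Multiplying by $p_a$ and summing gives $u=A+\theta^\top\bar\phi_\theta(s)$. Hence $C_\theta(s,a)=1/p_a$, which proves (2).

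*The variant with $\kappa=d+1$.* Let $\psi_a=(1,\phi(s,a))$ and $M_p=\sum_ap_a\psi_a\psi_a^\top$, viewed on the span of the $\psi_a$. Replace $\sum_a\log p_a$ by $\log\det M_p$, and fix any maximizer.

Since $M_p\preceq2I$, the second derivative of $-\log\det$ in a direction $\Delta M$ is at least $\|\Delta M\|_F^2/4\ge\|\Delta\bar\phi\|^2/2$. So $\bar\phi_\theta(s)$ is unique and $2$-Lipschitz.

Optimality gives $\phi(s,a)^\top\theta+\psi_a^\top M_p^{-1}\psi_a\le u$, with equality on the support of $p$. Averaging gives $u\le\theta^\top\bar\phi_\theta(s)+d+1$. Thus $\psi_a^\top M_p^{-1}\psi_a\le C_\theta(s,a)$, and Cauchy–Schwarz gives (2). ∎

### C.2 Proof Of Proposition 1

**Proof Sketch:** Matching feature means makes the teacher's state distribution nearly satisfy the student's flow equation.

Let $\nu'(s,a)=\nu(s)\pi(a|s)$, so that $\|(\nu'-\nu)[\phi]\|\le\eta$. Define a signed measure $e$ on states by $e[f]=(\nu'-\nu)[Pf]$. Assumption 1 gives $\|e\|_1\le B\eta$ and $|(\nu'-\nu)[R]|\le B\eta$.

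Let $P_\pi$ be the state transition matrix of $\pi$. Treating state marginals as row vectors, (1) gives
$$\nu(I-P_\pi)=\mu_0-e,\qquad\nu^\pi(I-P_\pi)=\mu_0 .$$
The matrix $(I-P_\pi)^{-1}$ is nonnegative with row sums at most $H$. Since $\nu^\pi$ and $\nu'$ choose actions in the same way, $\|\nu^\pi-\nu'\|_1\le BH\eta$. Therefore
$$\|\nu^\pi-\nu\|_*\le\|\nu^\pi-\nu'\|_1+\|\nu'-\nu\|_*\le BH\eta+B\eta.\qquad∎$$

### C.3 Proof Of Proposition 2

**Proof Sketch:** The feature mismatch is the gradient of a convex function. A weakly regularized minimizer has a small gradient. Each stage doubles the regularization while nearly preserving that gradient.

Let $F(\theta)$ be the expectation of $\Psi_s(\theta)-\phi(s,a)^\top\theta$ over a teacher probe, with null probes contributing zero. By Lemma 1, $F$ is convex, $\nabla F$ is $2$-Lipschitz, and
$$\theta^\top\nabla F(\theta)\ge-\kappa.\tag{3}$$
Let $z_k$ minimize $F(z)+\frac{\lambda_k}2\|z-c_k\|^2$.

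We use [24, Proposition 1]. It concerns stochastic gradient descent with steps $1/(\lambda t)$ on a $\lambda$-strongly convex function, with unbiased gradients of norm at most $G$. For $N\ge4$ and $p<1/e$, the squared distance to the minimizer after $N$ steps is $O\big(G^2\log(\log N/p)/(\lambda^2N)\big)$ with probability at least $1-p$.

The inner loop of Consolidate is exactly this method. We may take $G=4$, because $\|\gamma_t\|\le2$ and $\lambda_k\|z-c_k\|\le2$. So with high probability, for all $k$,
$$\|\hat z_k-z_k\|\le\varepsilon/\lambda_k,\qquad\varepsilon=O\big(\sqrt{\iota/N}\big).$$
For $N<4$ this is immediate, since both points lie within $2/\lambda_k$ of $c_k$.

At the first stage, $\nabla F(z_0)=-z_0/N$. By (3),
$$\|z_0\|\le\sqrt{\kappa N},\qquad\|\nabla F(z_0)\|\le\sqrt{\kappa/N}.$$

Next let $c'=(c_k+z_k)/2$. Then
$$\nabla F(z_k)=\lambda_k(c_k-z_k)=\lambda_{k+1}(c'-z_k).$$
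So $z_k$ is the proximal point of $c'$ at regularization $\lambda_{k+1}$, while $z_{k+1}$ is the proximal point of $c_{k+1}$. Also $\|c_{k+1}-c'\|\le\varepsilon/\lambda_{k+1}$. Both a proximal map and the identity minus that map are nonexpansive. Hence
$$\|z_{k+1}-z_k\|\le\varepsilon/\lambda_{k+1},\qquad\|\nabla F(z_{k+1})-\nabla F(z_k)\|\le\varepsilon .$$

The last stage has $\lambda_k\ge1$. The output therefore satisfies
$$\|\theta\|\le\sqrt{\kappa N}+2N\varepsilon,\qquad\|\nabla F(\theta)\|\le\sqrt{\kappa/N}+(\lceil\log_2N\rceil+2)\varepsilon.$$
Finally, $\|\nu[\bar\phi_\theta-\phi]\|\le L\|\nabla F(\theta)\|+2\zeta$. Apply Proposition 1. ∎

### C.4 Proof Of Proposition 3

**Proof Sketch:** The error in $\|\cdot\|_*$ is additive. The average of the coverage ratio $C_\theta$ depends only on the state marginal and feature mean, so it can be bounded directly on the ideal history.

Consider one absorption, with new count $N'=N+n$, new history $h'$ and teacher occupancy $\nu$. By construction,
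$$N'\nu-h'=N\nu_\theta-h.$$
Replacing the teacher by its student adds $\tilde O(BH^2\sqrt{\kappa N'})$ to this error. Since counts increase, after at most $J$ absorptions we have
$$\|N\nu_\theta-h\|_*\le\mathcal E,\qquad\mathcal E=\tilde O\big(dBH^2\sqrt{\kappa N}\big).$$
The same bound holds for the latest teacher. This proves the first statement.

We have $\nu_\theta[\bar\phi_\theta-\phi]=0$, and $\bar\phi_\theta$ is a function of the state with norm at most one. Consequently
$$h[C_\theta]\le\kappa NH+2\mathcal E\|\theta\|=\tilde O(\kappa NdBH^2).$$

Split $h=h_1+h_2$, where $h_1(s,a)=h(s,a)\min\{1,N\nu_\theta(s)/h(s)\}$. Then $h_1(s)\le N\nu_\theta(s)$, and $h_2$ has mass at most $\mathcal E$. By (2), $C_\theta\ge0$ and Cauchy–Schwarz,
$$h[|\phi^\top g|]\le\sqrt{h[C_\theta]}\,\sqrt{N\nu_\theta[(\phi^\top g)^2]}+\mathcal E\|g\|.$$
By the definition of a probe,
$$N\nu_\theta[(\phi^\top g)^2]\le NL\,g^\top\Sigma g+N\zeta\|g\|^2\le L\|g\|_\Lambda^2.$$
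Since $\|g\|\le\|g\|_\Lambda$, the second statement follows. ∎

### C.5 Proof Of Proposition 4

**Proof Sketch:** Fits to pure noise dominate the regression error outside a set of states that no policy is likely to enter. The growing bonus then makes value iteration optimistic and monotone.

**Lemma 2.**

*(a) Suppose the pairs given to* Fit *are i.i.d. and independent of $w_0$, with $y=x^\top w^*+\xi$, $\mathbb E[\xi|x]=0$ and $\mathbb E[\xi^2|x]\le\sigma^2$. Then*
$$\mathbb E\|\bar w-w^*\|_\Lambda^2\le2\,\mathbb E\|w_0-w^*\|^2+3\sigma^2d.$$

*(b) For each fixed $\phi$, a fit $g$ to noise satisfies $|\phi^\top g|\ge\|\phi\|_{\Lambda^{-1}}/23$ with probability at least $3/4$.*

**Proof.** (a) Write $w_t-w^*=p_t+q_t$, where $p_0=w_0-w^*$, $q_0=0$, and
$$p_{t+1}=(I-x_tx_t^\top)p_t,\qquad q_{t+1}=(I-x_tx_t^\top)q_t+\xi_tx_t.$$

We have $\|p_{t+1}\|^2\le\|p_t\|^2-(x_t^\top p_t)^2$, so $\sum_t\mathbb E\,p_t^\top\Sigma p_t\le\mathbb E\|p_0\|^2$. Jensen's inequality gives $\mathbb E\|\bar p\|_\Lambda^2\le2\mathbb E\|p_0\|^2$.

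Since $\mathbb E(I-xx^\top)^2\preceq I-\Sigma$, induction gives $\mathbb Eq_tq_t^\top\preceq\sigma^2I$. For $u\ge t$, we have $\mathbb E[q_u|q_t]=(I-\Sigma)^{u-t}q_t$. Hence
$$\sum_{u\ge t}\mathbb E\,q_t^\top\Sigma q_u\le\sigma^2\sum_{i\ge0}\operatorname{tr}\big(\Sigma(I-\Sigma)^i\big)\le\sigma^2d.$$
Thus $N\,\mathbb E\,\bar q^\top\Sigma\bar q\le2\sigma^2d$ and $\mathbb E\|\bar q\|^2\le\sigma^2d$. Given $w_0$ and all the $x_t$, the vector $\bar q$ has mean zero, so there is no cross term.

(b) Given the $x_t$, the output is linear: $g=Dw_0+\sum_ta_ty_t$. Thus $\phi^\top g$ is a centered Gaussian with variance $s^2=\|D^\top\phi\|^2+\sum_t(a_t^\top\phi)^2$.

The iterates would not move if every $y_t$ equaled $x_t^\top w_0$. Therefore $D+\sum_ta_tx_t^\top=I$. With $z=\Lambda^{-1}\phi$, Cauchy–Schwarz gives
$$\|\phi\|_{\Lambda^{-1}}^2=\phi^\top z\le s\Big(\|z\|^2+\sum_t(x_t^\top z)^2\Big)^{1/2}.$$
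The bracket has mean $\|\phi\|_{\Lambda^{-1}}^2$. So $s\ge\|\phi\|_{\Lambda^{-1}}/\sqrt8$ with probability at least $7/8$. A standard Gaussian has absolute value at least $1/8$ with probability greater than $7/8$, and $8\sqrt8<23$. ∎

**Regression Errors:** Write $\mathcal TQ=R+P\max_aQ$. The target $\mathcal TQ_{k-1}$ has a weight vector of norm at most $2BH$, and its label noise has variance at most $H^2/4$. By Lemma 2(a), a fit has expected squared $\Lambda$-error at most $9B^2H^2$. Its error is therefore at most $6BH$ with probability at least $3/4$.

By Hoeffding's inequality, a majority of the $m$ fits succeed except with probability $e^{-m/8}$. So with high probability, for all $k$ and all $(s,a)$,
$$|f_k-\mathcal TQ_{k-1}|\le6BH\|\phi\|_{\Lambda^{-1}}.\tag{4}$$

Similarly, $\mathbb E\|g_i\|_\Lambda^2\le5d$. With high probability, the set $\mathcal I$ of indices with $\|g_i\|_\Lambda\le\sqrt{20d}$ is a majority. In that case,
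$$b\le200BH\sum_{i\in\mathcal I}|\phi^\top g_i|.\tag{5}$$

**Exceptional States:** Call $s$ *bad* if $b(s,a)<7BH\|\phi(s,a)\|_{\Lambda^{-1}}$ for some $a$, and *good* otherwise. By Lemma 2(b), each state is bad with probability at most $A\zeta^2$.

The rows of $P$ span a space of dimension at most $d$. Choose a basis among them of maximum volume [25]. By Cramer's rule, every row is a combination of these basis rows with coefficients in $[-1,1]$. Let $\omega$ be $\mu_0$ plus the sum of the basis rows. This fixed measure has mass at most $d+1$, and it dominates $\mu_0$ and every row of $P$.

By Markov's inequality, $\omega(\text{bad})\le\zeta$ except with probability $(d+1)A\zeta$. On this event, every start and every transition reaches a bad state with probability at most $\zeta$. This covers all policies, including those that depend on the $g_i$.

**Monotonicity And Optimism:** At good states, (4) gives
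$$\operatorname{clip}\big(\mathcal TQ_{k-1}+(2k-1)b\big)\le Q_k\le\operatorname{clip}\big(\mathcal TQ_{k-1}+(2k+1)b\big).\tag{6}$$

We claim that $Q_{k-1}\le Q_k+(k-1)H\zeta$ at good states. This holds for $k=1$. If it holds for $k$, then at every pair,
$$\mathcal TQ_{k-1}\le\mathcal TQ_k+kH\zeta.\tag{7}$$
The upper bound in (6) for $k$ and the lower bound for $k+1$ have the same bonus term. Combining them with (7) proves the claim for $k+1$.

Since $0\le\mathcal T^k0\le H$, the lower bound in (6) likewise gives $Q_k\ge\mathcal T^k0-kH\zeta$ at good states. Truncating episodes at step $L$ loses at most $\zeta$ reward. Thus
$$\mu_0[V_L]\ge v^*-(L+2)H\zeta\ge v^*-1/K.$$

**The Greedy Policy:** By (1), $\mu_0[V_L]-v(\pi)=\nu^\pi[Q_L-\mathcal TQ_L]$. At good states, (6) and (7) bound the integrand by $(2L+1)b+LH\zeta$. At bad states it is at most $H$, and these states have occupancy at most $(H+1)\zeta$. Therefore
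$$\mu_0[V_L]-v(\pi)\le3L\,\nu^\pi[b]+1/K.$$
Choose $i\in\mathcal I$ maximizing $\nu^\pi[|\phi^\top g_i|]$ and set $g=g_i/(5\sqrt d)$. Inequality (5) completes the proof. ∎

### C.6 Proof Of Theorem 1

**Proof Sketch:** Every greedy phase has regret $O(\Gamma)$, and every completed one triples a bounded determinant. The other phases repeat the regret of the history a polynomial number of times.

For the analysis, let an interrupted call to Plan or Consolidate run to completion. This can only increase regret.

Let $\pi_j$ be the greedy policy of round $j$, let $n_j$ be the length of its phase, and let $\Delta_j=\mu_0[V]-v(\pi_j)$. Within that phase, the variables $Y$ are i.i.d. in $[-L,H]$, with mean within $\zeta$ of $\Delta_j$. Enlarge $W$ by a logarithmic factor if necessary, so that $W\ge H+1$ and, by Hoeffding's inequality, with high probability,
$$\Big|\sum_{t\le n}Y_t-n\Delta_j\Big|\le W\quad\text{for all }n\le K.\tag{8}$$
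At most $K$ rounds begin. So with probability at least $1-\delta$, inequality (8) and Propositions 2 and 4 hold in all of them. We work on this event.

**Regret Of A Greedy Phase:** The running sum never exceeds $\Gamma+H$. By optimism and (8),
$$n_j\big(v^*-v(\pi_j)\big)\le n_j\Delta_j+1\le\Gamma+H+W+1\le2\Gamma.\tag{9}$$

**Number Of Rounds:** Suppose that phase $j\le J+1$ reaches its threshold. Then $n_j\Delta_j\ge\Gamma-W$. Proposition 4 provides a vector $g^{(j)}$, of norm at most one in the current $\Lambda$, with
$$n_j\nu^{\pi_j}[|\phi^\top g^{(j)}|]\ge(\Gamma-W-1)/\alpha\ge2W.$$
Define
$$u_j=n_j\nu^{\pi_j}\big[\operatorname{sgn}(\phi^\top g^{(j)})\,\phi\big],\qquad M_j=W^2I+\sum_{i\le j}u_iu_i^\top .$$
Then $u_j^\top g^{(j)}\ge2W$. Only $j-1\le J$ policies have been absorbed, so Proposition 3 gives
$$\sum_{i<j}|u_i^\top g^{(j)}|\le h[|\phi^\top g^{(j)}|]\le W.$$
Since $\|g^{(j)}\|\le1$, it follows that $(g^{(j)})^\top M_{j-1}g^{(j)}\le2W^2$. Cauchy–Schwarz now gives $u_j^\top M_{j-1}^{-1}u_j\ge2$, and hence $\det M_j\ge3\det M_{j-1}$.

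On the other hand, $\sum_i\|u_i\|\le KH$. Therefore $3^j\le(1+K^2H^2)^d$, which forces $j\le J$. So at most $J+1$ rounds begin.

**Regret Of The Other Phases:** By (9), the history always satisfies $Nv^*-h[R]\le H+2J\Gamma$. By Proposition 3, running either the consolidated policy or the teacher for $N$ episodes costs $O(J\Gamma)$ regret. Each round uses $O(Lm)$ such batches. The total regret is
$$O(J^2Lm\Gamma)=\tilde O(d^2H\alpha W)=\tilde O\big(d^{7/2}B^2H^5\sqrt{\kappa K}\big).$$

**Computation:** Evaluating $Q$ at all actions takes $O(mdA)$ operations. The multiplier in Lemma 1 exceeds the largest score by a number in $[1,A]$. Bisection therefore evaluates $\pi_\theta$ to any inverse polynomial accuracy in $\tilde O(dA)$ operations, recomputing scores as needed. With sufficient accuracy, the whole run couples to one with exact sampling except with probability $\delta$. Rescaling $\delta$ absorbs this event.

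**Finite Precision:** All stored numbers are polynomially bounded with high probability, and $O(\iota)$ bits for each suffice.

- The update in Fit is nonexpansive in $w$, so rounding errors add. Since $I\preceq\Lambda\preceq(N+1)I$, inverse polynomial precision changes the constants $6$, $23$ and $\sqrt{20}$ in C.5 to at most $7$, $24$ and $5$. The bonus and $\alpha$ were chosen to allow this.
- In Consolidate, round each $\gamma_t$ without bias and store the running sum. The cited gradient descent bound then holds with $G=6$. Rounding $c_k$ and $\hat z_k$ is absorbed in $\varepsilon$.

The $O(m)$ stored vectors thus occupy $\tilde O(d)$ bits. The regret analysis used the policy class only through Lemma 1, so it also applies with $\kappa=d+1$. ∎

### C.7 Proof Of Proposition 5

Use $d/2$ uniformly drawn states and one-hot features for the $d$ state-action pairs. At state $s$, action $z_s$ pays one and the other action pays zero. Draw the bits $z_s$ independently and uniformly.

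Let $X$ be the agent's memory before an episode. By independence, $\sum_sI(z_s;X)\le d/16$ bits. Pinsker's and Jensen's inequalities bound the expected reward of the episode by $\frac12+\sqrt{(\ln2)/16}<\frac34$. Some fixed choice of the bits therefore gives expected regret at least $K/4$. ∎

### C.8 Proof Of Corollary 1

Let $\ell=\tau\lceil\log_2(2K^2H)\rceil$. If $K\le2\ell$, the trivial bound $KH$ suffices.

Otherwise, divide the episodes into blocks of length $2\ell$. Each block simulates one episode of the agent of Theorem 1, run with $\delta=1/K$. Use that agent's current policy throughout the block, but show it only episode $\ell$ of the block. This requires one extra copy of the policy.

The starts shown to the agent can be coupled to independent draws from $\mu_0$, with failure probability at most $1/(KH)$. This failure contributes $O(1)$ expected regret.

After the first block, each episode lies at least $\ell$ episodes after the last one that influenced its policy $\pi$. Its expected regret is therefore at most $\mathbb E[v^*-v(\pi)]+K^{-2}$. Summing and applying Theorem 1 gives
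$$2\ell H+2\ell\cdot\tilde O\big(d^{7/2}B^2H^5\sqrt{AK/\ell}\big)+O(1).\qquad∎$$

### C.9 Proof Of Corollary 2

Let $\mu_0$ be the steady state of the known policy. Set
$$\ell=\tau\lceil\log_2T^2\rceil,\qquad H=6\ell/\epsilon,\qquad K=\lfloor T/(H+\ell)\rfloor.$$

Perform $K$ cycles. In each, run the known policy for $\ell$ steps and then play one episode of the agent of Theorem 1, with $\delta=1/T$. End the episode with probability $1/H$ after each step. The resulting kernel $(1-1/H)P$ satisfies Assumption 1. The starts couple to independent draws from $\mu_0$ except with probability $1/T$, which changes the expected reward by at most one.

Under $\pi^*$, the expected reward at time $t\ge0$ differs from $\rho(\pi^*)$ by at most $2^{-\lfloor t/\tau\rfloor}$. Summing gives $v^*\ge H\rho(\pi^*)-2\tau$.

The total duration of the cycles has mean at most $T$ and variance at most $KH^2$. Cutting the run at time $T$ therefore loses at most $H\sqrt K$ expected reward. Also $T-KH\le K\ell+2H$. By Theorem 1, the expected shortfall from $T\rho(\pi^*)$ is at most
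$$3K\ell+2H+\tilde O\big(d^{7/2}B^2H^5\sqrt{AK}\big)\le\frac{\epsilon T}2+\tilde O\big(d^{7/2}B^2H^{9/2}\sqrt{AT}\big).$$
The last term is at most $\epsilon T/2$ once $T\ge T_0$. The memory depends on $H$, and hence on $\tau$ and $1/\epsilon$, only through logarithms. ∎
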